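# The Covert Mismatch Capacity to Within a Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covert communication over discrete memoryless channels when the receiver must use a given strictly positive decoding metric and may share a secret key with the sender. Zhang and Tan gave lower and upper bounds on the resulting capacity for binary inputs. We show that each of their bounds can be off by an arbitrarily large factor, and we give bounds that nearly meet. A finite convex program assigns a number $U$ to every binary-input channel and metric. Whenever $U$ is finite, the covert mismatch capacity, in nats per transmitted pulse, lies between $U-\log(1+U)-5$ and $U$. The ratio of these bounds therefore tends to one as $U$ grows, uniformly over channels, metrics and output alphabets. The logarithmic term is necessary for some channels. With $d$ non-innocent inputs, the gap per pulse grows by $\log d$. If $U$ is infinite for some input, the throughput over $n$ channel uses is of order $\sqrt n\log n$, and we determine its constant exactly. The lower bound uses a superposition code of nested random sets, whose layers have the effect of a concave transformation of the decoder's scores.

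## I. Introduction

A covert sender must deliver a message while leaving a warden unsure whether anything was sent. Over $n$ uses of a noisy channel, this typically limits the sender to order $\sqrt n$ non-innocent symbols [2], which we call *pulses*. If any decoder may be used, a binary-input channel with output laws $P_1\ll P_0$ carries $\mathbb D(P_1\|P_0)$ nats per pulse [3], [4].

Zhang and Tan [1] asked how much of this survives when the decoding metric $\mathsf q$ is prescribed, and when the mismatch is harmless. Their lower and upper bounds agree for binary outputs, for matched metrics, and for the erasures-only metric. In general, however, the two bounds need not locate the capacity at all. We exhibit ternary-output channels along which the lower bound tends to zero and the upper bound to infinity, while the capacity stays between two positive constants.

An exact formula appears difficult, since even the ordinary mismatch capacity of binary-input channels is unknown [9], [10]. We look instead for a single-letter formula whose error is controlled on every channel.

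The decoder adds the *scores* $g(y)=\log(\mathsf q(1,y)/\mathsf q(0,y))$ over the pulses of each codeword. The lower bound of [1] optimizes over linear functions of this score. We show that a layered codebook makes concave functions available as well, with no change to the decoder. The resulting quantity is
$$U=\sup_{\alpha,\beta}\Big\{\mathbb E_{P_1}[\alpha(g(Y))]-\log \mathbb E_{P_0}[\beta(g(Y))]\Big\},$$
where $\alpha$ is concave, $\beta$ is convex, both are nondecreasing, and $e^\alpha\le\beta$.

Our contributions are as follows. All of them assume finite alphabets, a strictly positive metric, a shared key, and the usual conditions (A1)–(A2) below on the warden's channel.

- For every binary-input channel and metric with $U<\infty$, the capacity per pulse lies between $U-\log(1+U)-5$ and $U$ (Theorem 3). This covers all channels treated in [1]. The lower bound becomes informative once $U$ exceeds about $7$, and it is asymptotically exact as $U\to\infty$.
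- The logarithmic term cannot be improved. There are channels with arbitrarily large $U$ whose capacity per pulse is at most $U-\log(1+U)+4$ (Theorem 3).
- The bounds extend to $d$ non-innocent inputs, with an additional gap of $\log d$ per pulse (Theorems 1 and 2).
- The square-root law fails exactly when $U=\infty$ for some input. The throughput is then of order $\sqrt n\log n$, and we give a single-letter formula for its constant (Theorem 4).

### A. Technical challenges and solutions

The main difficulty is achievability. A metric may distort different ranges of the score in different ways, and no single pulse density suits all of them. Even the LM rate per pulse, optimized over the input distribution, can stay bounded while the capacity grows without bound (Example 3).

We use codewords that are the innermost members of chains of nested random sets. There is one layer for each linear piece of a concave function $\phi$. The slope of the piece is the Chernoff parameter of the layer, and its rise determines the thinning probability. This construction has a cost at each kink of $\phi$, and an optimizer of $U$ may have very expensive kinks. We therefore raise $\alpha$ to a maximal concave function below $\log(1+\beta)$ and shrink it slightly. Convexity of $\beta$ then bounds the total cost of all kinks, however many there are.

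The upper bound is a genie argument, which we match to $U$ by convex duality. To show that the logarithmic loss is real, we need a stronger converse. It varies the genie continuously and integrates the resulting bounds on the derivative of the conditional entropy.

### B. Related works

Mismatched decoding is surveyed in [6]; see also [5]. Ganti, Lapidoth and Telatar [7] studied its capacity per unit cost, which is closely related to the capacity per pulse considered here. Balakirsky [8] reported that the LM rate is optimal for binary inputs. This was refuted in [9], and Scarlett [10] recently located errors in the argument. A multi-letter capacity formula for stochastic decoders appears in [16].

Superposition coding for mismatched decoders is due to Scarlett, Martinez and Guillén i Fàbregas [11] and Somekh-Baruch [12]. Our Lemma 2 is a many-layer version of their construction. Its recursion of exponential moments is familiar from Derrida's generalized random energy model [18]. Multilevel pulse position modulation (PPM) was used for covert communication in [17].

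Converses based on auxiliary channels were developed in [13]–[15]. For binary inputs, our Theorem 2 is the per-pulse form of Somekh-Baruch's genie bound [15, Eq. (49)], and the idea of that converse is hers. What is new is that this bound is nearly achievable for every channel and metric, together with the order of its worst-case error. The differentiation in Appendix A follows the generalized area theorem [19]. The $\sqrt n\log n$ regime was identified by Bloch [3] for decoders of the designer's choice.

### C. Outline

Section II fixes notation and Section III describes the model. Section IV states the results. Sections V and VI prove the lower and upper bounds, and the appendices contain the remaining proofs.

## II. Preliminaries

Logarithms are natural, and $[c]^+=\max\{c,0\}$. Boldface letters denote vectors. We write $\mathbb E_x$ for expectation under $Y\sim P_x$, and abbreviate $g(Y)$ to $g$ inside expectations. For a measure $\mu$ on a finite set, $|\mu|$ is its total mass and $\langle\mu,f\rangle=\sum_y\mu(y)f(y)$. We use the Donsker–Varadhan inequality $\mathbb E_P[f]-\log\mathbb E_Q[e^f]\le\mathbb D(P\|Q)$.

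## III. Problem setting

### A. Model

The input alphabet is $\{0,1,\dots,d\}$, and $0$ is innocent. Input $x$ produces the law $P_x$ on a finite set $\mathcal Y$ at the receiver, and the law $Q_x$ on a finite set $\mathcal Z$ at the warden. Both channels are memoryless. We assume:

- **(A1)** $Q_0$ is not in the convex hull of $Q_1,\dots,Q_d$.
- **(A2)** $Q_x\ll Q_0$ for all $x$.

We may then take $Q_0$ to have full support. Unlike [1], we do not require $P_x\ll P_0$.

### B. Code and mismatched decoder

A code assigns a word $\mathbf x(m,k)$ of length $n$ to each message $m\in\mathcal M$ and key $k\in\mathcal K$. The message $M$ and key $K$ are independent and uniform. The receiver knows the key and the warden does not.

Given a metric $\mathsf q>0$, put $g_x(y)=\log(\mathsf q(x,y)/\mathsf q(0,y))$. The decoder chooses the message that maximizes $\prod_i\mathsf q(x_i(m,k),y_i)$, or equivalently the total score $\sum_i g_{x_i(m,k)}(y_i)$. Ties count as errors.

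### C. Reliability and covertness criteria

Let $P_{\rm err}$ be the largest error probability over all pairs $(m,k)$. Let $\widehat Q^n$ be the warden's output law, averaged over $M$ and $K$. Fix $\delta>0$. A sequence of codes is *reliable and covert* if
$$P_{\rm err}\to0,\qquad \limsup_{n\to\infty}\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta .$$

### D. Covert mismatch capacity

As in [1], $\mathsf C_{\mathsf q,\delta}$ is the supremum of $\liminf n^{-1/2}\log|\mathcal M|$ over reliable and covert sequences with finite key rate $\limsup n^{-1/2}\log|\mathcal K|$. Our converses hold for keys of any length.

The permitted numbers of pulses, in units of $\sqrt n$, form the set
$$\mathcal T_\delta=\Big\{\lambda\in[0,\infty)^d:\ \sum_z\frac{\big(\sum_{x}\lambda_x(Q_x(z)-Q_0(z))\big)^2}{2Q_0(z)}\le\delta\Big\},$$
which is compact by (A1). For $d=1$ it is $[0,t_\delta]$, where $t_\delta=\sqrt{2\delta/\chi_2(Q_1\|Q_0)}$.

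## IV. Main results

**Definition 1.** Fix $x\ne0$. A pair $(\alpha,\beta)$ of real functions on $[\min g_x,\max g_x]$ is *admissible* if $\alpha$ is concave, $\beta$ is convex, both are nondecreasing, and $e^\alpha\le\beta$. Define
$$U_x=\sup_{(\alpha,\beta)\text{ admissible}}\big\{\mathbb E_x[\alpha(g_x)]-\log\mathbb E_0[\beta(g_x)]\big\}.\tag{1}$$
When $d=1$ we write $g$ and $U$.

Linear interpolation between the points of $g_x(\mathcal Y)$ preserves admissibility, and we may normalize $\mathbb E_0[\beta(g_x)]\le 1$. Thus (1) is a convex program in at most $2|\mathcal Y|$ variables. It satisfies $0\le U_x\le\mathbb D(P_x\|P_0)$.

Let $\bar g_x=\max\{g_x(y):P_0(y)>0\}$. Then
$$U_x<\infty\iff\mathbb E_x[g_x]\le\bar g_x.\tag{2}$$
Indeed, if $\mathbb E_x[g_x]\le\bar g_x$, Jensen's inequality gives $U_x\le-\log P_0(g_x=\bar g_x)$. Otherwise the pair $(su,e^{su})$ makes (1) diverge as $s\to\infty$.

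### A. Lower bound

**Theorem 1 (Lower bound).** *If every $U_x$ is finite, then*
$$\mathsf C_{\mathsf q,\delta}\ge\max_{\lambda\in\mathcal T_\delta}\sum_{x=1}^d\lambda_x\big[U_x-\log(1+U_x)-5\big]^+.$$
*For a given $\lambda$, any key rate above $\sum_x\lambda_x\mathbb D(Q_x\|Q_0)$ suffices.*

### B. Upper bound

**Theorem 2 (Upper bound).** *If every $U_x$ is finite, then*
$$\mathsf C_{\mathsf q,\delta}\le\max_{\lambda\in\mathcal T_\delta}\sum_{x=1}^d\lambda_x\,(U_x+\log d).$$

The term $\log d$ cannot be dropped. Let $P_x$ be the point mass at $x$ for $0\le x\le d$, and let $Q_1=\dots=Q_d$. For $x\ne0$, let $g_x(y)=1$ if $y\in\{0,x\}$ and $g_x(y)=0$ otherwise. Every $U_x$ is then zero. Yet words with a common support are decoded without error and carry $\log d$ nats per pulse.

### C. Binary-input channels

**Theorem 3.** *Let $d=1$.*

1. *For every channel and metric with $U<\infty$, and in particular whenever $P_1\ll P_0$,*
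$$U-\log(1+U)-5\ \le\ \frac{\mathsf C_{\mathsf q,\delta}}{t_\delta}\ \le\ U.$$
2. *There are channels with $P_1\ll P_0$, and metrics, for which $U$ is arbitrarily large and, for every warden's channel and every $\delta$,*
$$\frac{\mathsf C_{\mathsf q,\delta}}{t_\delta}\le U-\log(1+U)+4.$$

Part 1 is the case $d=1$ of Theorems 1 and 2. Part 2 is proved in Appendix A. Some remarks follow.

1. The loss per pulse caused by the mismatch equals $\mathbb D(P_1\|P_0)-U$, up to an error of $\log(1+U)+5$. To this accuracy, Theorem 3 answers both questions of [1].
2. The lower bound of [1] is $\underline{\mathsf R}=t_\delta\sup_{s\ge0}\{s\,\mathbb E_1[g]-\log\mathbb E_0[e^{sg}]\}$. It restricts (1) to the pairs $(su,e^{su})$. The upper bound $\bar{\mathsf R}$ of [1] minimizes $t_\delta\mathbb D(\widehat P_1\|\widehat P_0)$ over modified outputs whose score can only rise under input $1$ and only fall under input $0$. By the Donsker–Varadhan inequality, $\underline{\mathsf R}\le t_\delta U\le\bar{\mathsf R}$.
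3. We do not determine the capacity exactly or minimize the key rate. For $U\le7$, the lower bound in part 1 is vacuous.

### D. Examples

In Examples 1 and 3, the outputs are nonnegative numbers and $g(y)=y$. The pairs $(\log(u+\xi),\,u+\xi)$ with $\xi\downarrow0$ then give
$$U\ge\mathbb E_1[\log g]-\log\mathbb E_0[g].\tag{3}$$

**Example 1 (Both earlier bounds can be far from capacity).** Fix $\ell\ge10$. Let $\mathcal Y=\{0,1,\Gamma\}$ with $\Gamma\ge2$, and set
$$P_1=(0,1,0),\qquad P_0=(1-2\eta,\eta,\eta),\qquad \eta=e^{-\ell}/(\Gamma+1).$$
By (3), $U\ge\ell$. Convexity and positivity of $\beta$ give $\mathbb E_0[\beta(g)]\ge e^{-\ell}\beta(1)$, so $U=\ell$. Hence $2\le\mathsf C_{\mathsf q,\delta}/t_\delta\le\ell$ for every $\Gamma$.

On the other hand, $\mathbb E_0[e^{sg}]\ge(1-2\eta)^{1-1/\Gamma}(\eta e^{s\Gamma})^{1/\Gamma}$. Also, the modified outputs in $\bar{\mathsf R}$ satisfy $\widehat P_1(g\ge1)=1$ and $\widehat P_0(g\ge1)\le2\eta$. As $\Gamma\to\infty$, therefore,
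$$\frac{\underline{\mathsf R}}{t_\delta}\le\frac1\Gamma\log\frac1\eta-\log(1-2\eta)\to0,\qquad \frac{\bar{\mathsf R}}{t_\delta}\ge\log\frac1{2\eta}\to\infty .$$

**Example 2 (Adding likelihood ratios).** Let $P_0$ have full support and let $g=(P_1/P_0)^a$ with $0<a\le1$. The pairs $(a^{-1}\log(u+\xi),\,(u+\xi)^{1/a})$ show that $U=\mathbb D(P_1\|P_0)$. So a receiver that adds likelihood ratios instead of their logarithms loses at most $\log(1+\mathbb D(P_1\|P_0))+5$ nats per pulse, on every such channel.

**Example 3 (One layer is not enough).** Let $y_j=\exp(2^j)$ for $1\le j\le r$, and let $\mathcal Y=\{0,1,y_1,\dots,y_r,\Gamma\}$. Set
$$P_1(y_j)=2^{-j},\qquad P_1(1)=2^{-r},\qquad P_0(\Gamma)=1/\Gamma=1-P_0(0).$$
For large $\Gamma$, (2) and (3) give $r\le U<\infty$. Appendix E shows that the LM rate at pulse probability $p$ is nevertheless at most $7p$, for every $p$.

### E. Beyond the square-root law

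Define
$$\kappa_x=\sup_{s\ge0}\ \mathbb E_x\big[\min\{1,\ s(g_x-\bar g_x)\}\big].$$
This number is positive exactly when $\mathbb E_x[g_x]>\bar g_x$, which by (2) means $U_x=\infty$.

**Theorem 4.** *For every $d$, every channel and every metric, the supremum of $\liminf\log|\mathcal M|/(\sqrt n\log n)$ over reliable and covert code sequences equals*
$$\frac12\max_{\lambda\in\mathcal T_\delta}\sum_{x=1}^d\lambda_x\kappa_x .$$
*A key of $O(\sqrt n)$ nats suffices. The supremum is positive if and only if some $U_x$ is infinite.*

The proof is in Appendix B.

## V. Proof of Theorem 1 (Lower Bound)

*Proof sketch.* Subsection A reduces the problem to short binary codes of constant weight. Subsection B constructs such codes from nested sets. Subsection C evaluates their rate in terms of a concave function $\phi$. Subsection D chooses $\phi$ so that this rate is close to $U$.

### A. Reduction to constant-weight codes

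**Lemma 1.** *Fix $\lambda\in\mathcal T_\delta$ and $R_K>\sum_x\lambda_x\mathbb D(Q_x\|Q_0)$. Take any sequence of keyless codebooks of length $n$ in which every word contains each $x\neq0$ exactly $w_x=\lfloor\lambda_x\sqrt n\rfloor$ times. Then there are codes of key rate $R_K$, with the same messages and the same $P_{\rm err}$, that meet the covertness constraint.*

The key selects a permutation of the coordinates. Appendix C gives the details.

Consider now one non-innocent symbol, labelled $1$, with score $g$. Call $R$ *achievable per pulse* if the following holds for every $R'<R$. For all large $w$, there is a binary code of length $O(w)$ with at least $e^{R'w}$ words, all of weight $w$, whose maximal error probability tends to zero. Every $R\le0$ qualifies, using a single word.

We will show that $U-\log(1+U)-5$ is achievable per pulse. This proves Theorem 1. To see why, place one such code for each $x$, of weight $w_x$, on disjoint sets of coordinates. Take the product of these codes and pad it with zeros to length $n$. Scores add, so the error probability is at most the sum of the component error probabilities. Lemma 1 then gives covertness.

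### B. Nested superposition codes

For $s>0$ and $0<p<1$, define
$$f_{s,p}(v)=\frac1s\log(1-p+pe^{sv}).$$
This function is nondecreasing in $v$ and in $s$, and its value lies between $0$ and $v$. It also satisfies
$$f_{s,p'}\circ f_{s,p}=f_{s,pp'},\qquad f_{s,p}(v)\le p(e^{sv}-1)/s.\tag{4}$$

Fix $b_0\in\mathbb R$, slopes $s_1>\dots>s_J>s_{J+1}=0$, and levels $0=\tau_0<\dots<\tau_J$. Put $p_j=e^{\tau_{j-1}-\tau_j}$ and
$$\psi_0(u)=u-b_0,\qquad\psi_j(u)=f_{s_j,p_j}(\psi_{j-1}(u)),$$
$$F_j=\mathbb E_1[\psi_0(g)-\psi_j(g)]-(e^{\tau_j}-1)\,\mathbb E_0[\psi_j(g)].$$
Note that $F_0=0$.

**Lemma 2.** *The rate $R=\sum_{j=1}^J(s_j-s_{j+1})F_j$ is achievable per pulse.*

*Proof.* **Step 1: we may assume $F_0<F_1<\dots<F_J$.** Suppose $F_j\le F_{j-1}$, and delete the pair $(s_j,\tau_j)$. The earlier functions $\psi_l$ are unchanged. If $j<J$, then by (4) the new $\psi_{j+1}$ is $f_{s_{j+1},p_{j+1}}(f_{s_{j+1},p_j}(\psi_{j-1}))$, which is at most the old one. Hence no later $F_l$ decreases.

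In the sum defining $R$, the weight $s_j-s_{j+1}$ moves from $F_j$ to $F_{j-1}$. So $R$ does not decrease, and we can repeat the operation. If no layer remains, the original $R$ was at most zero.

**Step 2: the codebook.** Fix $\eta\in(0,1)$, and put
$$w'=(1-\eta)w,\qquad M_j=\big\lfloor\exp\{(1-\eta)w's_j(F_j-F_{j-1})\}\big\rfloor .$$
Build a tree of sets. The root, at level $J$, consists of $\lfloor w'e^{\tau_J}\rfloor$ coordinates. Each set at level $j\geq 1$ has $M_j$ independent children. A child keeps each element of its parent independently with probability $p_j$.

The codewords are the indicator vectors of the sets at level $0$. There are $\exp\{(1-\eta)^2Rw-o(w)\}$ of them.

**Step 3: the competitors.** Given an output $\mathbf y$, put
$$\Psi_j(S)=\sum_{i\in S}\psi_j(g(y_i)),\qquad c_j=\sum_{l\le j}\frac{\log M_l}{s_l}\le(1-\eta)w'F_j.$$
Suppose a subtree is grown from a level-$j$ set $S$, independently of $\mathbf y$. Let $\Xi_j$ be the maximum of $\Psi_0$ over its leaves. We claim that
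$$\mathbb E[e^{s_j\Xi_j}]\le e^{s_j(\Psi_j(S)+c_j)}.\tag{5}$$

A child $S'$ of $S$ satisfies $\mathbb E[e^{s_j\Psi_{j-1}(S')}]=e^{s_j\Psi_j(S)}$, by the definition of $\psi_j$. Bounding the maximum over the children by a sum proves (5) for $j=1$. For $j>1$, Jensen's inequality with exponent $s_j/s_{j-1}<1$ and the induction hypothesis give
$$\mathbb E[e^{s_j\Xi_{j-1}}\mid S']\le e^{s_j(\Psi_{j-1}(S')+c_{j-1})}.$$
Summing over the $M_j$ children again gives (5).

**Step 4: the transmitted word.** Let $S_J\supseteq\dots\supseteq S_0$ be its chain. Each coordinate lies in $S_0$ with probability $e^{-\tau_J}$, and in $S_j\setminus S_0$ with probability $e^{-\tau_J}(e^{\tau_j}-1)$. By the law of large numbers, in probability,
$$\frac{|S_0|}{w'}\to1,\qquad\frac{\Psi_0(S_0)-\Psi_j(S_j)}{w'}\to F_j.$$

Given $S_j$, the subtrees below its other children are independent of the output. By (5) and Markov's inequality, with probability tending to one, all their leaves have
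$$\Psi_0\le\Psi_j(S_j)+(1-\eta/2)w'F_j<\Psi_0(S_0).$$
Every competitor is such a leaf for some $j$. So with probability tending to one, $S_0$ has at most $w$ elements and is the unique maximizer of $\Psi_0$.

Fix a codebook at least as good as the average, and keep its better half. Then keep only the words of the most common weight, which costs a factor of at most $w+1$. Among words of equal weight, $\Psi_0$ differs from the decoder's score by a constant. Finally, append pulses common to all words to bring the weight to $w$. Since $\eta$ is arbitrary, the lemma follows. ∎

### C. The rate associated with a concave function

Let $\Phi$ be the class of concave nondecreasing functions on $\mathbb R$ with finitely many linear pieces, the last of which is constant. For $\phi\in\Phi$, define
$$\beta_\phi(u)=e^{\phi(u)}+\sum_{\text{kinks }b}\big(\phi'(b^-)-\phi'(b^+)\big)\,e^{\phi(b)}\,[u-b]^+.\tag{6}$$
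The added terms cancel the concave kinks of $e^\phi$.

**Lemma 3.** *For every $\phi\in\Phi$, the rate $\mathbb E_1[\phi(g)]-\log\mathbb E_0[\beta_\phi(g)]-3$ is achievable per pulse.*

*Proof.* It suffices to achieve
$$\mathbb E_1[\phi(g)]-1-e\,\mathbb E_0[\beta_\phi(g)].\tag{7}$$
Indeed, $\beta_{\phi+c}=e^c\beta_\phi$, so we can then apply (7) to $\phi+c$ with $c=-1-\log\mathbb E_0[\beta_\phi(g)]$.

If $\phi$ is constant or nowhere positive, then (7) is negative and there is nothing to prove. Otherwise let $b_0$ be the zero of $\phi$, and let $b_1<\dots<b_J$ be the kinks to its right. Let $s_j$ be the slope on $[b_{j-1},b_j]$, and let $\tau_j=\phi(b_j)$.

With these parameters, Lemma 2 achieves $\mathbb E_1[A(g)]-\mathbb E_0[B(g)]$, where
$$A=\sum_{j=1}^Js_j(\psi_{j-1}-\psi_j),\qquad B=\sum_{j=1}^J(s_j-s_{j+1})(e^{\tau_j}-1)\psi_j.$$
We show that $A\ge\phi-1$ and $B\le e\beta_\phi$ at every point $u$.

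If $u\le b_0$, then $\psi_0\le\dots\le\psi_J\le0$. Hence $B\le0$ and $A\ge s_1\psi_0\ge\phi(u)$.

Now let $u>b_0$, so that $\psi_0\ge\dots\ge\psi_J\ge0$. Choose $i\le J+1$ with $b_{i-1}\le u<b_i$, where $b_{J+1}=\infty$. Put
$$\rho=e^{\tau_{i-1}-\phi(u)}\in(0,1],\qquad\varepsilon_j=\psi_j-(u-b_j)\quad(0\le j<i).$$
Then $\varepsilon_0=0$, and the recursion for $\psi_j$ reads
$$e^{s_j\varepsilon_j}=e^{s_j\varepsilon_{j-1}}+(1-p_j)e^{-s_j(u-b_j)}.$$
So the $\varepsilon_j$ are nonnegative and nondecreasing. Concavity gives $s_j(u-b_j)\ge\phi(u)-\tau_j$, whence
$$s_j(\varepsilon_j-\varepsilon_{j-1})\le e^{s_j\varepsilon_j}-e^{s_j\varepsilon_{j-1}}\le(e^{\tau_j}-e^{\tau_{j-1}})e^{-\phi(u)}.$$
Summing over $1\le j<i$, and also summing by parts, we obtain
$$\sum_{j<i}s_j(\varepsilon_j-\varepsilon_{j-1})=\sum_{j<i}(s_j-s_{j+1})\varepsilon_j+s_i\varepsilon_{i-1}\le\rho.\tag{8}$$
Since $s_i(u-b_{i-1})=\log(1/\rho)$, it follows that
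$$\log(1/\rho)\le s_i\psi_{i-1}\le1+\log(1/\rho).\tag{9}$$

**The bound on $A$.** By (8), the terms with $j<i$ sum to at least $\tau_{i-1}-\rho$. If $i=J+1$, then $\rho=1$ and $\phi(u)=\tau_J$, so we are done.

Otherwise $p_i\le\rho$. By (9), term $i$ equals
$$-\log\big(p_i+(1-p_i)e^{-s_i\psi_{i-1}}\big)\ge-\log\big(\rho(2-\rho)\big)\ge\phi(u)-\tau_{i-1}-(1-\rho).$$
The later terms are nonnegative. Hence $A\ge\phi(u)-1$.

**The bound on $B$.** By (8), the terms with $j<i$ sum to at most
$$\sum_{j<i}(s_j-s_{j+1})e^{\tau_j}(u-b_j)+e^{\tau_{i-1}}.$$
For $j\ge i$, monotonicity of $f_{s,p}$ in $s$, together with (4) and (9), gives
$$e^{\tau_j}\psi_j\le\frac{e^{\tau_{i-1}}(e^{s_i\psi_{i-1}}-1)}{s_i}\le\frac{e^{\phi(u)+1}-e^{\tau_{i-1}}}{s_i}.$$
The weights $s_j-s_{j+1}$ with $j\ge i$ sum to $s_i$. So in all cases
$$B\le e^{\phi(u)+1}+\sum_{j<i}(s_j-s_{j+1})e^{\tau_j}(u-b_j)\le e\,\beta_\phi(u).\qquad∎$$

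### D. Choosing the concave function

**Lemma 4.** *For every admissible $(\alpha,\beta)$ and every $\epsilon\in(0,1)$, there is $\phi\in\Phi$ such that, on $g(\mathcal Y)$,*
$$\phi\ge(1-\epsilon)\alpha,\qquad\beta_\phi\le(1+\beta)/\epsilon .$$

*Proof.* Replace $\alpha$ and $\beta$ by their linear interpolants on $g(\mathcal Y)$. Extend $\alpha$ linearly to the left and as a constant to the right. Extend $\beta$ as a constant to the left and linearly to the right. Put $h=1+\beta$.

Consider the functions $\gamma\in\Phi$ that have at most $|\mathcal Y|$ pieces, are constant on $[\max g,\infty)$, and satisfy $\alpha\le\gamma\le\log h$. This family contains $\alpha$. Its slopes are bounded by the initial slope of $\alpha$, so it is compact under locally uniform convergence. Choose a member $\gamma$ that maximizes $\int\gamma(u)e^{-|u|}\,du$.

If $\gamma$ is constant, take $\phi=(1-\epsilon)\gamma$. Otherwise let $b_1<\dots<b_J$ be its kinks, with $b_0=-\infty$. Let $\sigma_j$ be its slope on $(b_{j-1},b_j)$, with $\sigma_{J+1}=0$. Put $\ell_j=\gamma(b_j)$ for $j\ge1$, and $\ell_0=0$. We claim that $\ell_1>0$ and that, for $1\le j\le J$,
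$$\frac{\sigma_j}{\ell_j-\ell_{j-1}}\int_{\ell_{j-1}}^{\ell_j}e^t\,dt\le h'(b_j^-).\tag{10}$$

Write $\gamma$ as the minimum of its lines, and add $\eta(b_j-u)$ to line $j$, for small $\eta>0$. This changes $\gamma$ only on $(b_{j-1},b_j)$. There it raises $\gamma$, by at most $\eta(b_j-u)$. Maximality therefore forces
$$\inf_{b_{j-1}<u<b_j}\frac{\log h(u)-\gamma(u)}{b_j-u}=0.$$
For $j=1$, this ratio tends to $\sigma_1>0$ as $u\to-\infty$. Two possibilities remain.

- There is a finite $c\in[b_{j-1},b_j)$ with $h(c)=e^{\gamma(c)}$. Convexity of $h$ gives
$$h'(b_j^-)\ge\frac{h(b_j)-h(c)}{b_j-c}\ge\sigma_j\,\frac{e^{\ell_j}-e^{\gamma(c)}}{\ell_j-\gamma(c)}.$$
Here $\gamma(c)\ge\ell_{j-1}$; for $j=1$ this holds because $h>1$. The average of $e^t$ over $[\gamma(c),\ell_j]$ is at least its average over $[\ell_{j-1},\ell_j]$, so (10) holds.
- The ratio tends to zero as $u\uparrow b_j$. Then $h(b_j)=e^{\ell_j}$ and $h'(b_j^-)=\sigma_je^{\ell_j}$, which also gives (10).

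In both cases $\ell_j>0$, since $h>1$. This proves the claim.

Now put $\theta=1-\epsilon$ and $\phi=\theta\gamma$. Then $\phi\ge\theta\alpha$ and $e^\phi\le h$. Let $T=\beta_\phi-e^\phi$, which vanishes to the left of $b_1$. For $b_i<u<b_{i+1}$, with $b_{J+1}=\infty$, summation by parts gives
$$T'(u)=\theta\sum_{j\le i}(\sigma_j-\sigma_{j+1})e^{\theta\ell_j}\le\theta\sigma_1+\theta^2\sum_{j\le i}\sigma_j\int_{\ell_{j-1}}^{\ell_j}e^te^{-\epsilon t}\,dt.$$

By (10), $\sigma_1\le h'(u)$ wherever this derivative exists. Since $e^t$ increases and $e^{-\epsilon t}$ decreases, Chebyshev's integral inequality and (10) also give
$$\sigma_j\int_{\ell_{j-1}}^{\ell_j}e^te^{-\epsilon t}\,dt\le h'(u)\int_{\ell_{j-1}}^{\ell_j}e^{-\epsilon t}\,dt.$$
The integrals on the right sum to at most $1/\epsilon$. Thus $T'\le(\theta+\theta^2/\epsilon)h'=(\theta/\epsilon)h'$ almost everywhere. It follows that $T\le(\theta/\epsilon)h$, and so $\beta_\phi\le h/\epsilon$. ∎

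To finish the proof of Theorem 1, we may assume $U>0$. Take an admissible pair normalized so that $\mathbb E_0[\beta(g)]=1$, with $v=\mathbb E_1[\alpha(g)]>0$. By Lemmas 3 and 4, the rate
$$(1-\epsilon)v-\log(2/\epsilon)-3$$
is achievable per pulse. For $\epsilon=1/(1+v)$, this exceeds $v-\log(1+v)-5$. Letting $v\to U$ completes the proof. ∎

## VI. Proof of Theorem 2 (Upper Bound)

Fix a reliable and covert code sequence. Let $\bar p_x$ be the average frequency of $x$ in the codebook, and let $\bar Q=\sum_x\bar p_xQ_x$. As in [3], [4],
$$\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\ge n\,\mathbb D(\bar Q\|Q_0).$$
Pinsker's inequality and (A1) give $\bar p_x=O(n^{-1/2})$ for $x\ne0$. A second-order expansion of the divergence then shows that
$$\text{every limit point of }\sqrt n\,(\bar p_1,\dots,\bar p_d)\text{ lies in }\mathcal T_\delta.\tag{11}$$

**Definition 2.** A *genie* is a channel from $(X,Y)$ to a variable $V$ with finitely many values, such that each value $v$ has an associated input $x\ne0$ with two properties. Only the inputs $0$ and $x$ can produce $v$. If both can, then
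$$\mathbb E[g_x(Y)\mid X=0,V=v]\ge\mathbb E[g_x(Y)\mid X=x,V=v].$$
We write $G_x$ for the law of $V$ given $X=x$.

The next lemma adapts the argument of [15].

**Lemma 5.** *Fix a genie. If $P_{\rm err}\to0$, then for any laws $G^*$, which may depend on $n$,*
$$(1-o(1))\log|\mathcal M|\le n\sum_{x=0}^d\bar p_x\,\mathbb D(G_x\|G^*)+O(\log n).$$

*Proof.* Apply the genie independently at each coordinate, obtaining $\mathbf V$. Say that a *collision* occurs if another message, under the same key, has the same joint type with $\mathbf V$ as the transmitted one.

Condition on $(M,K,\mathbf V)$ with a collision, and fix a colliding word. Consider the coordinates with $V_i=v$, and let $x$ be the input associated with $v$. The colliding word changes $0$ to $x$ at some number $n_v$ of these coordinates, and changes $x$ to $0$ at equally many.

The outputs are conditionally independent. So these coordinates contribute to the colliding word's score advantage a sum of $n_v$ independent copies of a variable with nonnegative mean. The law of this variable depends only on $v$.

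The probability that such a sum is nonnegative is positive for each $n_v$. By the central limit theorem, it is bounded away from zero uniformly in $n_v$. The sums for different $v$ are independent. Hence a collision causes an error with probability at least some constant $c>0$, and collisions have probability at most $P_{\rm err}/c$.

Without a collision, the key, $\mathbf V$ and the joint type determine $M$. There are polynomially many joint types, so
$$H(M\mid K,\mathbf V)\le(P_{\rm err}/c)\log|\mathcal M|+O(\log n).$$
Finally, $I(M;\mathbf V\mid K)\le n\sum_x\bar p_x\mathbb D(G_x\|G^*)$. ∎

**Lemma 6.** *If $U_x<\infty$, there are finite decompositions $P_0=\sum_j\mu_j$ and $P_x=\sum_j\nu_j$ into nonnegative measures such that*
$$|\nu_j|\langle\mu_j,g_x\rangle\ge|\mu_j|\langle\nu_j,g_x\rangle\ \text{ for all }j,\qquad\sum_j|\nu_j|\log\frac{|\nu_j|}{|\mu_j|}\le U_x.$$

The proof is in Appendix D.

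Take such decompositions $(\mu_{x,j},\nu_{x,j})$ for every $x\neq0$. Define a genie that outputs $(x,j)$ with probability $\nu_{x,j}(y)/P_x(y)$ on seeing $(x,y)$, and with probability $\mu_{x,j}(y)/(dP_0(y))$ on seeing $(0,y)$. It satisfies Definition 2, and
$$\mathbb D(G_x\|G_0)\le U_x+\log d.$$
Lemma 5 with $G^*=G_0$, together with (11), proves Theorem 2. ∎

**Remark.** For $d=1$, the inequalities of Jensen and Donsker–Varadhan show that every genie has $\mathbb D(G_1\|G_0)\ge U$. So $U$ is the best bound that Lemma 5 gives with $G^*=G_0$. Part 2 of Theorem 3 shows that this bound can exceed the capacity per pulse by an arbitrarily large amount.

## Appendix A: Proof of Theorem 3, part 2

Fix an integer $r\ge3$ and put $\Gamma=2e^r$. Let $\mathcal Y=\{0,e,e^2,\dots,e^r,\Gamma\}$ and $g(y)=y$. For $1\le j\le r$, set
$$P_1(e^j)=1/r,\qquad P_0(e^j)=e^{-j}/r.$$
Set $P_0(\Gamma)=1/\Gamma$, and put the remaining mass of $P_0$ at $0$. Then $\mathbb E_0[g]=2$. By (3) and the bound $U\le\mathbb D(P_1\|P_0)$,
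$$\frac{r+1}2-\log2\le U\le\frac{r+1}2.\tag{12}$$

**Reduction to constant weight.** Fix $\eta>0$. By (11), Markov's inequality and the pigeonhole principle, some key has a subcode $\mathcal C$ of constant weight $w\le(1+\eta+o(1))t_\delta\sqrt n$ with $\log|\mathcal C|\ge\log|\mathcal M|-O(\log n)$. Its error probability is at most $P_{\rm err}$, and for large $n$ its words are distinct. Let $\mathbf X$ be uniform on $\mathcal C$.

**A family of observations.** Generate the output of each pulse as a nonincreasing function of an independent uniform variable $\Theta_i\in[0,1]$. For $\theta\in[0,1]$, set $V_i=1$ if either of the following holds:

- $X_i=0$ and $Y_i=\Gamma$;
- $X_i=1$ and $\Theta_i\le\theta$.

Set $V_i=0$ otherwise. The channel from $\mathbf X$ to $\mathbf V$ is memoryless, with $\mathbb P(V_i=1\mid X_i=0)=1/\Gamma$ and $\mathbb P(V_i=1\mid X_i=1)=\theta$.

Put $F(\theta)=H(\mathbf X\mid\mathbf V)$. Then $F(1/\Gamma)=\log|\mathcal C|$. At $\theta=1$, any other codeword consistent with $\mathbf V$ trades true pulses for positions of score $\Gamma$, and so causes an error. Hence $F(1)\le P_{\rm err}\log|\mathcal C|$.

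**The derivative.** For $0<\theta<1$, define
$$\pi_i=\mathbb P(X_i=1\mid\mathbf V_{-i}),\qquad\pi_i^v=\mathbb P(X_i=1\mid\mathbf V_{-i},V_i=v),$$
where $\mathbf V_{-i}$ omits coordinate $i$. When we differentiate $F=-\mathbb E[\log\mathbb P(\mathbf X\mid\mathbf V)]$, the derivative of the logarithm has mean zero. Also, $V_i$ is independent of $\mathbf X_{-i}$ given $(X_i,\mathbf V_{-i})$. It follows that
$$-F'(\theta)=\sum_i\mathbb E\Big[\pi_i\log\frac{\pi_i^1}{\pi_i^0}\Big].$$
We have $\pi_i^0\ge(1-\theta)\pi_i$ and $\sum_i\mathbb E[\pi_i]=w$. The log-sum inequality therefore gives
$$-F'(\theta)\le w\log\frac{\sum_i\mathbb E[\pi_i^1]}{w(1-\theta)}.\tag{13}$$

**Using reliability.** Draw $\bar{\mathbf X}$ from the posterior given $\mathbf V$, conditionally independently of $(\mathbf X,\mathbf Y)$. Among the coordinates with $V_i=1$, let $N$ count those with $(X_i,\bar X_i)=(0,1)$, and let $N'$ count those with $(X_i,\bar X_i)=(1,0)$. By exchangeability, $\mathbb E[N']=\mathbb E[N]$. Moreover,
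$$\Gamma\,\mathbb E[N]=\sum_i\mathbb E[(1-\pi_i)\pi_i^1]\ge\sum_i\mathbb E[\pi_i^1]-w.\tag{14}$$

The score advantage of $\bar{\mathbf X}$ satisfies
$$\sum_i(\bar X_i-X_i)Y_i\ge\Gamma N-\frac\Gamma2N'-\sum_{i:\,X_i=1,\,V_i=0}Y_i.$$
The left side is nonpositive unless the decoder errs, and it never exceeds $\Gamma w$. The last sum has mean $wS(1-\theta)$, where $S(z)$ is the integral of the quantile function of $P_1$ over $[0,z]$. Taking expectations and using (14) gives
$$\sum_i\mathbb E[\pi_i^1]\le w\big(1+2S(1-\theta)+2\Gamma P_{\rm err}\big).$$

Substitute this in (13) and integrate over $[1/\Gamma,1]$. The resulting integrand is nonnegative, so we may extend the integral to $[0,1]$. Letting $n\to\infty$ and then $\eta\to0$ yields
$$\frac{\mathsf C_{\mathsf q,\delta}}{t_\delta}\le1+\int_0^1\log(1+2S(z))\,dz.$$

For $z\le j/r$ we have $S(z)\le1.6\,e^j/r$. Hence
$$\frac{\mathsf C_{\mathsf q,\delta}}{t_\delta}\le1+\frac1r\sum_{j=1}^r\Big(\log\frac{3.2\,e^j}r+\frac{re^{-j}}{3.2}\Big)\le\frac{r+1}2-\log r+2.4.$$
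By (12), $1+U\le r$ and $(r+1)/2\le U+\log2$. The right side is therefore at most $U-\log(1+U)+4$. Finally, $U\to\infty$ as $r\to\infty$. ∎

## Appendix B: Proof of Theorem 4

**Achievability.** Fix $\lambda\in\mathcal T_\delta$, and give each $x$ with $\lambda_x>0$ its own block of $\lfloor n/d\rfloor$ coordinates. In that block, use a random PPM code with $w=\lfloor\lambda_x\sqrt n\rfloor$ chunks of length $N=\lfloor n/(dw)\rfloor$. Thus $\log N=\frac12\log n+O(1)$.

Let $Y_i$ be the output at the true pulse in chunk $i$. With probability $1/N$, a competitor chooses the same position. Otherwise its score advantage in that chunk is at most $\bar g_x-g_x(Y_i)$. A Chernoff bound with parameter $s\log N$ bounds the conditional pairwise error probability by
$$\prod_{i=1}^w\big(N^{-1}+N^{-s(g_x(Y_i)-\bar g_x)}\big)\le2^wN^{-\sum_i\min\{1,\,s(g_x(Y_i)-\bar g_x)\}}.$$

Optimize $s$, and apply the law of large numbers, the union bound and expurgation. For each $\eta>0$, this gives a code with $(\kappa_x-\eta)w\log N$ nats and vanishing maximal error probability. If $\kappa_x=0$, use a single word. Take the product over $x$ and apply Lemma 1.

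**Converse.** Linear programming duality gives
$$\kappa_x=\min\big\{\mathbb E_x[\theta(Y)]:\ \theta:\mathcal Y\to[0,1],\ \mathbb E_x[(1-\theta(Y))(g_x-\bar g_x)]\le0\big\}.$$
Let $\theta_x$ be a minimizer, and define a genie as follows.

- On seeing $(x,y)$ with $x\neq0$, it outputs $(x,\text{sure})$ with probability $\theta_x(y)$, and $(x,\text{hidden})$ otherwise.
- On seeing $(0,y)$, it outputs $(x,\text{hidden})$ with probability $1/d$ for each $x\ne0$ such that $g_x(y)=\bar g_x$. With the remaining probability it outputs a separate symbol.

The constraint on $\theta_x$ ensures that this satisfies Definition 2.

Let $G^*$ be the mixture of $G_0$ and the uniform law, with weights $1-n^{-1/2}$ and $n^{-1/2}$. Then
$$\mathbb D(G_0\|G^*)=O(n^{-1/2}),\qquad\mathbb D(G_x\|G^*)\le\tfrac12\kappa_x\log n+O(1)\quad(x\neq0).$$
Lemma 5 and (11) give the upper bound.

The positivity criterion follows from (2), because $\mathcal T_\delta$ contains all sufficiently small nonnegative vectors. ∎

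## Appendix C: Proof of Lemma 1

Let $\mathbf X$ be uniform over the words of the given composition. Let $\mathbf Z$ be the warden's output, with law $\widetilde Q$. Put $p_x=w_x/n$ for $x\ne0$, and let $\bar Q$ be the common marginal law of the $Z_i$. Then
$$\mathbb D(\widetilde Q\|Q_0^{\otimes n})=n\,\mathbb D(\bar Q\|Q_0)+\mathbb D(\widetilde Q\|\bar Q^{\otimes n}).$$
The first term converges to the quadratic form that defines $\mathcal T_\delta$, so its limit is at most $\delta$.

For the second term, let $\pi_{i,x}$ be the frequency of $x$ among $X_i,\dots,X_n$. Given $X_1,\dots,X_{i-1}$, the law of $Z_i$ is
$$\bar Q+\sum_{x\ne0}(\pi_{i,x}-p_x)(Q_x-Q_0).$$
By the chain rule, convexity, and the bound $\mathbb D\le\chi_2$, the second term is at most a constant times
$$\sum_{i}\sum_{x\ne0}\operatorname{Var}(\pi_{i,x})\le\sum_{i}\sum_{x\ne0}\frac{p_x}{n-i+1}=O\Big(\frac{\log n}{\sqrt n}\Big).$$

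Now assign an independent uniform permutation of the coordinates to each of $|\mathcal K|=\lceil e^{R_K\sqrt n}\rceil$ keys, and apply it to the whole codebook. This does not change any error probability. For a fixed message $m$, the permuted words are independent copies of $\mathbf X$. Let $\widehat Q_m$ be the output law of their mixture.

Put $L=\prod_iQ_{X_i}(Z_i)/Q_0(Z_i)$ and $\Lambda=\widetilde Q(\mathbf Z)/Q_0^{\otimes n}(\mathbf Z)$. Apply Jensen's inequality over the other keys, and use $\mathbb E[1/\Lambda]\le1$. For any real $\zeta$,
$$\mathbb E\big[\mathbb D(\widehat Q_m\|Q_0^{\otimes n})\big]\le\mathbb E\Big[\log\Big(\Lambda+\frac L{|\mathcal K|}\Big)\Big]\le\mathbb D(\widetilde Q\|Q_0^{\otimes n})+\frac{e^\zeta}{|\mathcal K|}+\mathbb E\big[[\log L-\zeta]^+\big].$$

Choose $\zeta=R'\sqrt n$ with $\sum_x\lambda_x\mathbb D(Q_x\|Q_0)<R'<R_K$. Given $\mathbf X$, the variable $\log L$ is a sum of $O(\sqrt n)$ independent bounded terms with total mean $\sum_xw_x\mathbb D(Q_x\|Q_0)$. By Hoeffding's inequality the last term tends to zero, and the middle term clearly does too.

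By convexity, the same bound holds for the average of the $\widehat Q_m$. Some choice of permutations therefore meets the covertness constraint. ∎

## Appendix D: Proof of Lemma 6

Write $g$, $P_1$ and $U$ for $g_x$, $P_x$ and $U_x$. Let $\mathcal S$ be the set of triples $(\mu,\nu,c)$, with $\mu,\nu$ nonnegative measures on $\mathcal Y$, such that
$$|\nu|\langle\mu,g\rangle\ge|\mu|\langle\nu,g\rangle,\qquad c\ge|\nu|\log(|\nu|/|\mu|).$$
We use the conventions of relative entropy when a mass is zero. Then $\mathcal S$ is a closed cone on which $c+|\mu|\ge0$.

Finite sums of its elements form a convex cone. By Carathéodory's theorem, a bounded number of summands suffices. Along a convergent sequence of sums the summands stay bounded, because $\mu$, $\nu$ and $c+|\mu|$ are nonnegative. So this cone is closed. We must show that it contains $(P_0,P_1,U)$.

If it does not, there is a linear functional
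$$\omega c+\langle\mu,\beta_0\rangle-\langle\nu,\alpha_0\rangle$$
that is nonnegative on $\mathcal S$ and negative at $(P_0,P_1,U)$. Since $(0,0,1)\in\mathcal S$, we have $\omega\ge0$. By adding a small multiple of $c+|\mu|$ and rescaling, we may assume $\omega=1$.

Let $\mu,\nu$ be probability laws with $\langle\mu,g\rangle\ge\langle\nu,g\rangle$. Then $(z\mu,\nu,-\log z)\in\mathcal S$ for every $z>0$. Optimizing over $z$ shows that $\langle\mu,\beta_0\rangle>0$ and
$$\langle\nu,\alpha_0\rangle\le1+\log\langle\mu,\beta_0\rangle.$$

For $u\in[\min g,\max g]$, define, with the extrema taken over probability laws,
$$\alpha(u)=\max_{\langle\nu,g\rangle\le u}\langle\nu,\alpha_0\rangle-1,\qquad\beta(u)=\min_{\langle\mu,g\rangle\ge u}\langle\mu,\beta_0\rangle.$$
This pair is admissible, and $\alpha(g(y))\ge\alpha_0(y)-1$ and $\beta(g(y))\le\beta_0(y)$ for all $y$. Hence
$$U<\langle P_1,\alpha_0\rangle-\langle P_0,\beta_0\rangle\le\mathbb E_1[\alpha(g)]+1-\mathbb E_0[\beta(g)]\le\mathbb E_1[\alpha(g)]-\log\mathbb E_0[\beta(g)]\le U,$$
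which is a contradiction. ∎

## Appendix E: The LM rate in Example 3

The LM rate at pulse probability $p$ is the minimum of $I(\bar X;Y)$ over joint laws with $\bar X\sim\mathrm{Bern}(p)$, $Y\sim(1-p)P_0+pP_1$ and $\mathbb E[\bar XY]\ge p\,\mathbb E_1[Y]$; see [6]. For $p\ge1/4$, it is at most $\log2<7p$.

For $p<1/4$, put $T=\min\{y_r,1/(2p)\}$. Let $\bar X=1$ with conditional probability

- $1$ if $T<Y\le y_r$;
- $pT/(1-p)$ if $Y=\Gamma$;
- $p'$ otherwise, where $p'$ is chosen so that $\mathbb P(\bar X=1)=p$.

If $\Gamma\ge2^ry_r$, then $0\le p'\le p$. The score constraint holds because $\mathbb E[\bar XY]\ge p\,\mathbb E_1[Y\mathbf 1\{Y>T\}]+pT$. Averaging the divergence of the conditional law of $\bar X$ from $\mathrm{Bern}(p)$ gives
$$I(\bar X;Y)\le p\,P_1(Y>T)\log\frac1p+\frac{2pT\log(2T)}\Gamma-\log(1-p).$$

The first term vanishes if $T=y_r$. Otherwise $P_1(Y>T)\le2/\log T$ and $\log(1/p)\le2\log T$, so it is at most $4p$. The second term is at most $p$ once $\Gamma\ge2y_r\log(2y_r)$. The third is at most $2p$. ∎
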